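\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\title{The Price of Missing Couple Types and the Value of Spousal Odds Ratios When the Form of the Interaction Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many times more a couple trial can lose by omitting couple types than by using a target survey that does not link spouses. Profiles are discrete, and the target margins and the effects in enrolled types are known. The interaction between partners may have any form. We assume that missing linkage alone would leave an identified set of width at most $\omega$, so $\omega=0$ is the additive model. If the trial omits a type and its support graph is balanced, two linear programs give the sharp joint bounds. Their largest possible width is exactly $R\omega$, where $R$ is given by a formula over the sets of profiles that separate the graph. No information on the pairing brings this worst case below $(R-2)\omega$. When every type is enrolled, we find the best constants for three kinds of odds ratio information. If the profiles are ordered and all spousal odds ratios lie in $[1,\Lambda]$, at most a fraction $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ of the width remains, for tables of any size. For the range $[1/\Lambda,\Lambda]$, the fraction is $(\Lambda-1)/(\Lambda+1)$. If the odds ratios are only within a factor $\Lambda$ of those of an arbitrary reference table, with $d$ profiles per partner, $\Lambda^{d-1}$ replaces $\Lambda$ in the last fraction.
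\end{abstract}

\section{Introduction}

Programs for chronic illness often treat a patient together with a spouse (Martire et al., 2010). Their trials commonly enroll a couple because one partner has the illness (Trief et al., 2016). The effect may depend on the traits of both partners (Kenny et al., 2006). An analyst who wants the average effect in a population of couples then faces two gaps. Some couple types never appear in the trial, and the population data may not say who is married to whom.

Hait (2026) studied these gaps together. With additive effects, the target effect is identified exactly when the trial's support graph is balanced. With known effects, missing linkage leaves an interval whose ends are optimal transport values. In that paper's example, missing types did much more harm than missing linkage. Once the missing types were recruited, a spousal odds ratio between 1 and 3 removed most of the remaining width.

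Those comparisons use one interaction, between the two diabetes indicators. But a table with 18 profiles per partner has 289 interaction parameters. An analyst will rarely know that 288 of them are zero. We therefore ask what becomes of the comparisons when the form of the interaction is left open. How many times worse than missing linkage can missing types be? And how much of the linkage gap is an odds ratio range sure to remove?

\section{Literature Review}

Bounds from separate margins are a standard use of optimal transport (Fan et al., 2014; Galichon, 2016). The closest work to ours is Hait (2026). Its Corollary~1 narrows the bounds for one binary interaction by Plackett's (1965) formula. Its Corollary~2 treats both gaps for that interaction in an index-patient trial. Loginov (2026a) bounded the error of assuming independence between two ordinal variables, for a given copula, by the largest interaction contrast. Loginov (2026b) gave bounds when the copula is borrowed from another cohort. In both of Loginov's papers, the table to be averaged is known in every cell.

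Chen et al.\ (2024) used network flows to estimate entries of an exactly additive matrix from an arbitrary set of observed cells. We also use flows, but to control the error caused by interactions. Approximation by additive tables, and the role of alternating cycles in it, goes back to Diliberto and Straus (1951). The duality between linear estimators and least favorable parameters comes from optimal recovery (Donoho, 1994). Our formula for $R$ rests on the max-flow min-cut theorem (Ford and Fulkerson, 1962).

The two fractions in the abstract are Yule's coefficients of colligation and association (Yule, 1912). The first is also Birkhoff's (1957) contraction coefficient. It bounds the total variation distance between two distributions whose ratio varies by at most a factor $\Lambda$ (Cohen and Fausti, 2023). Borrowing the odds ratios of another table amounts to raking (Little and Wu, 1991). Eckstein and Nutz (2022, Proposition~3.12) used an entropy calculation to show that a raked table, taken as a whole, is stable whatever its size. We borrow that idea, but we need stability within every row and column. We know of no earlier result that gives the exact worst case for either of our questions when the form of the interaction is unknown.

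\section{Objectives}

This study has three objectives. The first is to obtain sharp bounds under both gaps without choosing a form for the interaction. We measure the interaction by the width that it causes under missing linkage, and the bounds then reduce to linear programs (Theorem~\ref{thm:lp}). The second is to find the factor by which missing types can multiply that width, with and without linkage (Theorem~\ref{thm:cut}). The third is to find the largest share of the width that an odds ratio range can leave when all types are enrolled (Theorem~\ref{thm:or}).

The answers to the last two objectives do not involve outcome data. So they can be used to compare eligibility rules and data sources before a trial begins. Section~\ref{sec:example} gives an example.

\section{Notation and Assumptions}

We work within one stratum, such as a couple race group. Let $A$ and $B$ be disjoint finite sets of wife and husband profiles, each with at least two members. The target margins $p_w$ and $p_h$ are known and positive. For a profile $v$, we write $m(v)$ for its share, which is $p_w(v)$ or $p_h(v)$. For a set $Z$ of profiles, $m(Z)$ is the sum of the shares. A \emph{pairing} is a probability table on $A\times B$ with these margins, and $\Gamma$ is the set of pairings. If the effect in type $(a,b)$ is $\tau(a,b)$ and the pairing is $\gamma$, the target effect is
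\[
\ip{\gamma}{\tau}=\sum_{a,b}\gamma(a,b)\tau(a,b).
\]
A table $g$ is \emph{additive} if $g(a,b)=\alpha_a+\beta_b$. Its average $\Psi(g)=\ip{\gamma}{g}$ is the same for every pairing.

We take randomization and dyadic transportability as in Hait (2026). The trial therefore identifies the restriction $\tau_S$ of $\tau$ to the set $S$ of enrolled types. It gives no information on the target pairing. The support graph $G$ has the profiles as vertices and $S$ as edges. It is \emph{balanced} if $m(K\cap A)=m(K\cap B)$ for each connected component $K$. The sharp interval for known $\tau$ has endpoints and width
\[
L(\tau)=\min_{\gamma\in\Gamma}\ip{\gamma}{\tau},\qquad
U(\tau)=\max_{\gamma\in\Gamma}\ip{\gamma}{\tau},\qquad
W(\tau)=U(\tau)-L(\tau).
\]
We call $W(\tau)$ the \emph{linkage width}. It is a seminorm, measured in the units of the outcome.

Our sensitivity assumption is $W(\tau)\le\omega$ for a stated $\omega\ge0$. If the pairing is known to lie in a nonempty set $\mathcal G\subseteq\Gamma$, the identified set is
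\[
\mathcal I(\mathcal G)=\{\ip{\gamma}{\tau}:\ \gamma\in\mathcal G,\ \tau=\tau_S\text{ on }S,\ W(\tau)\le\omega\}.
\]
Its width is its supremum minus its infimum. We call $\tau_S$ \emph{compatible} if this set is nonempty. No linkage means $\mathcal G=\Gamma$, and full linkage means that $\mathcal G$ has one member.

The \emph{line} of a profile is its row or its column. For a signed table $x$, let $x^+(v)$ be the sum of the positive entries in the line of $v$. We define the \emph{load} of $x$ as
\[
N(x)=\max_v\frac{x^+(v)}{m(v)}.
\]

\section{Identification}

We begin with two facts about the linkage width. We then treat missing types, and last we treat odds ratios. All proofs are in the appendix.

\subsection{The linkage width as a measure of interaction}

\begin{lemma}[Envelopes and loads]\label{lem:width}
(i) $W(\tau)$ is the minimum of $\sum_v m(v)e_v$ over additive tables $g$ and numbers $e_v\ge0$ with
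\begin{equation}\label{eq:env}
g(a,b)\le\tau(a,b)\le g(a,b)+e_a+e_b\qquad\text{for all }a,b.
\end{equation}
Some minimizer has $\Psi(g)=L(\tau)$.

(ii) If every line of a table $\nu$ sums to zero, then $|\ip{\nu}{\tau}|\le N(\nu)W(\tau)$. If $\nu\ne0$, equality holds for some $\tau$ with $W(\tau)>0$.
\end{lemma}

Part (i) restates transport duality. It shows that $W(\tau)\le\omega$ places the effects between two additive tables whose target averages differ by at most $\omega$. In particular, $W(\tau)=0$ exactly when $\tau$ is additive. For two pairings, $N(\gamma-\gamma')$ is the largest total variation distance between the two partner distributions of one profile.

\subsection{Both gaps: sharp bounds}

Suppose a component of $G$ is unbalanced. We can add a constant to its rows and subtract it from its columns without changing $\tau_S$ or $W$. The identified set is then the whole real line, as in Theorem~1 of Hait (2026). So we consider balanced graphs.

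\begin{theorem}[Sharp joint bounds]\label{thm:lp}
Suppose $G$ is balanced and $S$ omits at least one type. Let $\mathcal P$ be the set of pairs $(g,e)$ such that $g$ is additive, $e\ge0$, $\sum_vm(v)e_v\le\omega$, and
\[
g(a,b)\le\tau_S(a,b)\le g(a,b)+e_a+e_b\qquad\text{for }(a,b)\in S.
\]
Then $\tau_S$ is compatible if and only if $\mathcal P$ is nonempty. In that case
\[
\mathcal I(\Gamma)=[-U^*(-\tau_S),\,U^*(\tau_S)],\qquad
U^*(\tau_S)=\omega+\max_{(g,e)\in\mathcal P}\Psi(g).
\]
\end{theorem}

The target effect is bilinear in the unknown pairing and the unknown effects. Even so, each endpoint needs only one linear program with $2(|A|+|B|)$ variables. This depends on how the interaction is measured. The direct extension of Hait's Corollary~2 gives each of several coefficients its own range, and that problem is hard.

\begin{proposition}[Separate coefficient ranges]\label{prop:hard}
Replace $W(\tau)\le\omega$ by the model $\tau=g+\sum_k\eta_kh_k$, where $g$ is additive, the tables $h_k$ are part of the input, and each $\eta_k\in[-1,1]$. Computing the sharp upper bound without linkage is NP-hard, even when $G$ is balanced.
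\end{proposition}

\subsection{Limited overlap: the price of missing types}

A \emph{cut} is a partition $(X,X',Z)$ of the profiles such that no edge of $G$ joins $X$ to $X'$. Parts may be empty. Let $r\ge0$ be weights on the profiles with $r(A)=r(B)$. Write $\delta_r(X)=r(X\cap A)-r(X\cap B)$ for the imbalance of $X$, and put
\begin{equation}\label{eq:R}
R(r)=\max_{\text{cuts with }Z\ne\emptyset}\frac{r(Z)+\delta_r(X)-\delta_r(X')}{m(Z)}.
\end{equation}
We write $R=R(m)$. Thus $R-1$ is the largest ratio of the imbalance across a separating set to the target share of that set.

\begin{theorem}[The price of missing types]\label{thm:cut}
Suppose $G$ is balanced, $S$ omits at least one type, and $\omega>0$. Consider the largest width of the identified set over all compatible $\tau_S$.
\begin{enumerate}
\item[(a)] Without linkage, it equals $R\omega$. There are weights $x$ on $S$, depending only on $S$ and the margins, such that
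\begin{equation}\label{eq:weights}
|\ip{x}{\tau}-\ip{\gamma}{\tau}|\le\tfrac12R\,W(\tau)\qquad\text{for all }\tau\text{ and all }\gamma\in\Gamma.
\end{equation}
\item[(b)] With a known pairing $\gamma$, it equals $R(r_\gamma)\,\omega$, where $r_\gamma(v)$ is the mass that $\gamma$ gives to the omitted types in the line of $v$.
\item[(c)] For every nonempty $\mathcal G\subseteq\Gamma$, it lies between $(R-2)\omega$ and $R\omega$.
\end{enumerate}
The values in (a) and (b) are attained at $\tau_S=0$. Also, $R\ge2$, with equality if and only if some pairing uses only enrolled types.
\end{theorem}

The balance condition says that there is no imbalance across an empty separating set. Theorem~\ref{thm:cut} is its quantitative form. If a large imbalance must pass through rare profiles, a small departure from additivity can have a large effect on the target. By part (c), no information on the pairing can remove more than a fraction $2/R$ of the worst-case width.

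Now let $D_w$ and $D_h$ indicate the patient profiles, with target shares $q_w$ and $q_h$. The profiles may record any number of other traits.

\begin{corollary}[Index-patient trials]\label{cor:index}
Let $S$ consist of all types with at least one patient. Suppose $q_w,q_h>0$ and $q_w+q_h\le1$. Then
\[
R=\frac{2\{1-\max(q_w,q_h)\}}{\min(q_w,q_h)}.
\]
If a known pairing $\gamma$ gives mass $\pi_{00}\ge\min(q_w,q_h)$ to couples without a patient, then $R(r_\gamma)=2\pi_{00}/\min(q_w,q_h)$. Multiples of $(1-D_w)(1-D_h)$ attain both worst cases. Inequality \eqref{eq:weights} holds for
\begin{equation}\label{eq:index}
\ip{x}{\tau}=(1-q_h)\bar\tau_{10}+(1-q_w)\bar\tau_{01}-(1-q_w-q_h)\bar\tau_{11},
\end{equation}
where $\bar\tau_{ij}$ is the mean effect given $(D_w,D_h)=(i,j)$ under independent pairing.
\end{corollary}

So for this design, the one interaction used by Hait (2026) is the worst of all interactions with the same linkage width.

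\subsection{Missing linkage: the value of odds ratios}

Suppose now that every type is enrolled, so that $\tau$ is known. Order the wife profiles and the husband profiles. The odds ratios of a positive table $\gamma$ are
\[
\frac{\gamma(a,b)\gamma(a',b')}{\gamma(a,b')\gamma(a',b)}\qquad\text{for all }a<a',\ b<b'.
\]
Let $Y(t)=(\sqrt t-1)/(\sqrt t+1)$ and $d=\min(|A|,|B|)$.

\begin{theorem}[The value of odds ratios]\label{thm:or}
Let $\Lambda>1$, and let $\gamma,\gamma'\in\Gamma$ be positive. Then
\[
|\ip{\gamma}{\tau}-\ip{\gamma'}{\tau}|\le c\,W(\tau)\qquad\text{for every }\tau,
\]
where
\begin{enumerate}
\item[(a)] $c=Y(\Lambda)$ if all odds ratios of both pairings lie in $[1,\Lambda]$;
\item[(b)] $c=Y(\Lambda^2)$ if all odds ratios of both pairings lie in $[1/\Lambda,\Lambda]$;
\item[(c)] $c=Y(\Lambda^{2(d-1)})$ if each odds ratio of both pairings is within a factor $\Lambda$ of the corresponding odds ratio of one positive reference table.
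\end{enumerate}
In (a) and (b), no smaller constant holds for all margins, even in $2\times2$ tables. In (c), for each $d$, no smaller constant holds for all $d\times d$ reference tables and margins.
\end{theorem}

The constants in (a) and (b) do not grow with the number of profiles. Part (c) shows that a short range is not enough to explain this. Errors in borrowed odds ratios can add up around a long cycle, and the constant then tends to one as $d$ grows.

Part (b) follows quickly from the known bound on total variation distance. Part (a) is the main step. We show that three husband profiles suffice for the worst case in any row. We then use the equality of the margins to compare neighboring profiles.

\section{Worked Example: An Index-Patient Diabetes Trial}\label{sec:example}

We use the pooled Health and Retirement Study shares reported by Hait (2026) and treat the population as one stratum. They are $q_w=0.211$, $q_h=0.267$, and $\pi_{00}=0.596$. Each partner has 18 profiles. Table~\ref{tab:example} gives the resulting widths.

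\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Types enrolled & Information on the pairing & Largest width$/\omega$\\
\midrule
At least one patient & None & $6.95$\\
At least one patient & Full linkage & $5.65$\\
All & None & $1$\\
All & Odds ratios within a factor 1.25 of a reference & $\le0.96$\\
All & Odds ratios in $[1/3,3]$ & $\le0.50$\\
All & Odds ratios in $[1,3]$ & $\le0.27$\\
All & Full linkage & $0$\\
\bottomrule
\end{tabular}
\caption{Worst-case width of the identified set when $W(\tau)\le\omega$.}
\label{tab:example}
\end{table}

\paragraph{Choosing $\omega$.} A diabetes interaction of size 4 mmHg has linkage width $4\times0.211=0.844$ mmHg. With this value of $\omega$, the index-patient trial has a worst-case width of 5.86 mmHg without linkage. This is twice the 2.93 mmHg in Hait (2026), where the interaction was given a known sign. Admitting every other interaction with linkage width at most $\omega$ adds nothing more. Full linkage removes 19\% of the worst-case width.

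\paragraph{Adding a few types.} Suppose the trial adds some types without a patient, and their wife profiles have a total target share of 0.05. This closes a cycle and identifies a specified diabetes interaction. Now let $Z$ contain these profiles and the wives with diabetes, let $X'$ contain the husbands without diabetes, and let $X$ contain the rest. This cut gives $R\ge2(0.733)/0.261>5.6$. So closing a cycle does little for the worst case when the form of the interaction is unknown.

\section{Discussion}

The two gaps can be compared on one scale. If missing linkage alone costs at most $\omega$, a balanced trial with missing types costs at most $R\omega$, and this cost can be reached. The factor depends only on the eligibility rule and the margins. It is large when a rare group of profiles has to connect groups with a large imbalance. It falls to 2 as soon as the enrolled types can reproduce both margins with nonnegative weights.

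The kind of odds ratio information also matters. The ranges $[1,\Lambda]$ and $[1/\Lambda,\Lambda]$ remove a fixed share of the linkage width in a table of any size. A narrow range around an arbitrary borrowed table carries no such guarantee.

Our results have limits. They concern identification and leave out sampling error. The analyst must choose $\omega$, since a trial with missing types gives only a lower limit for it. The linkage width allows large interactions in rare profiles, and the example for Theorem~\ref{thm:or}(c) has nearly empty cells. The constants in Theorem~\ref{thm:or} may therefore be conservative for particular margins and reference tables. Its ranges must cover every odds ratio, so a closely matched trait such as age would need to be handled by linked strata. We have not treated other odds ratio ranges. Finally, when missing types and an odds ratio range occur together, Theorem~\ref{thm:cut}(c) determines the worst case only to within $2\omega$.

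\section*{Statements}
\textbf{Data.} The example uses only summary figures published in Hait (2026).

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85, 219--227.

Chen, Y., Xi, X., and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Cohen, S. N. and Fausti, E. (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific Journal of Mathematics}, 1, 195--210.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.

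Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.

Fan, Y., Sherman, R., and Shum, M. (2014). Identifying treatment effects under data combination. \emph{Econometrica}, 82, 811--822.

Ford, L. R. and Fulkerson, D. R. (1962). \emph{Flows in Networks}. Princeton University Press.

Galichon, A. (2016). \emph{Optimal Transport Methods in Economics}. Princeton University Press.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 237--267.

Gilardoni, G. L. (2006). On the minimum $f$-divergence for given total variation. \emph{Comptes Rendus Math\'ematique}, 343, 763--766.

Hait, S. (2026). Generalizing couple-randomized trials under limited overlap and missing partner linkage. arXiv:2611.32888.

Kenny, D. A., Kashy, D. A., and Cook, W. L. (2006). \emph{Dyadic Data Analysis}. Guilford Press.

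Little, R. J. A. and Wu, M.-M. (1991). Models for contingency tables with known margins when target and sampled populations differ. \emph{Journal of the American Statistical Association}, 86, 87--95.

Loginov, K. V. (2026a). Worst-case bias of the independence assumption for functions of two ordinal variables. arXiv:2611.24439.

Loginov, K. V. (2026b). Stage distributions computed from separately reported inputs: Bounds and confidence intervals when dependence is borrowed from a reference cohort. arXiv:2612.23410.

Martire, L. M., Schulz, R., Helgeson, V. S., Small, B. J., and Saghafi, E. M. (2010). Review and meta-analysis of couple-oriented interventions for chronic illness. \emph{Annals of Behavioral Medicine}, 40, 325--342.

Plackett, R. L. (1965). A class of bivariate distributions. \emph{Journal of the American Statistical Association}, 60, 516--522.

Trief, P. M., et al. (2016). Health and psychosocial outcomes of a telephonic couples behavior change intervention in patients with poorly controlled type 2 diabetes: A randomized clinical trial. \emph{Diabetes Care}, 39, 2165--2173.

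Yule, G. U. (1912). On the methods of measuring association between two attributes. \emph{Journal of the Royal Statistical Society}, 75, 579--652.
\par\endgroup

\appendix
\section{Proofs}

\paragraph{Lemma~\ref{lem:width}.} (i) Averaging \eqref{eq:env} over any pairing gives
\[
\Psi(g)\le L(\tau)\le U(\tau)\le\Psi(g)+\sum_vm(v)e_v.
\]
Conversely, linear programming duality gives additive tables $g\le\tau\le h$ with $\Psi(g)=L(\tau)$ and $\Psi(h)=U(\tau)$. Write $h-g=e_a+e_b$, and shift the two parts so that $\min_ae_a=0$. Since $h-g\ge0$, every $e_b$ is then nonnegative. Also $\sum_vm(v)e_v=W(\tau)$.

(ii) Take a minimizer from (i). Zero line sums give $\ip{\nu}{g}=0$. So
\[
\ip{\nu}{\tau}=\ip{\nu}{\tau-g}\le\sum_{a,b}\max\{\nu(a,b),0\}(e_a+e_b)=\sum_v\nu^+(v)e_v\le N(\nu)W(\tau).
\]
The same holds for $-\tau$. For equality, let $v$ attain $N(\nu)$, and let $\tau$ be the indicator of the cells in its line where $\nu>0$. By (i), $W(\tau)\le m(v)$. On the other hand, $\ip{\nu}{\tau}=N(\nu)m(v)>0$. \qed

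\paragraph{Theorem~\ref{thm:lp}.} Let $\tau$ extend $\tau_S$ with $W(\tau)\le\omega$. Lemma~\ref{lem:width} gives $(g,e)\in\mathcal P$ with $\Psi(g)=L(\tau)$. Hence $U(\tau)\le\omega+\Psi(g)$.

Conversely, take $(g,e)\in\mathcal P$. Set $\tau=\tau_S$ on $S$ and $\tau=g$ elsewhere. Then \eqref{eq:env} holds, so $W(\tau)\le\omega$ and $L(\tau)\ge\Psi(g)$. Now add $t\ge0$ to one omitted cell. The indicator of one cell is not additive, and $W$ is a seminorm. So the linkage width is continuous in $t$ and tends to infinity. Choose $t$ to make it equal to $\omega$. This change does not lower $L$. The new table therefore has $U=L+\omega\ge\Psi(g)+\omega$.

Thus $\sup\mathcal I(\Gamma)=\omega+\sup_{\mathcal P}\Psi(g)$. This is finite by \eqref{eq:weights}, whose proof below does not use the present theorem. A finite linear program attains its optimum, so the upper endpoint is attained. Changing signs gives the lower endpoint. Finally, $\mathcal I(\Gamma)$ is a continuous image of a convex set of pairs $(\gamma,\tau)$, so it is an interval. \qed

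\paragraph{Proposition~\ref{prop:hard}.} We reduce from maximum cut, which is NP-hard (Garey et al., 1976). Let $H$ be a graph on $n\ge2$ vertices. Give each partner $2n$ equally likely profiles $(i,\sigma)$ with $\sigma=\pm1$. Let $S$ match wife $(i,\sigma)$ with husband $(i+1\bmod n,\sigma)$, and let $\tau_S=0$. Let $T_i$ equal $\sigma\sigma'$ on the cells $((i,\sigma),(i,\sigma'))$ and zero elsewhere. Use one interaction $T_i-T_j$ for each edge $ij$ of $H$.

These tables vanish on $S$, so $g$ does too. Since $S$ carries a pairing, $G$ is balanced and $\Psi(g)=0$. The upper bound is therefore $\max_\gamma\sum_{ij\in H}|z_i-z_j|$, where $z_i=\ip{\gamma}{T_i}$. The vector $z$ lies in $[-1/n,1/n]^n$, and pairings within the blocks $i$ attain every corner. By convexity, the bound is $2/n$ times the maximum cut of $H$. \qed

\paragraph{Theorem~\ref{thm:cut}.} For a cut $(X,X',Z)$ and weights with $r(A)=r(B)$, we have
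\begin{equation}\label{eq:id}
r(A)-r(X'\cap A)-r(X\cap B)=\tfrac12\{r(Z)+\delta_r(X)-\delta_r(X')\},
\end{equation}
because $r(A)=\frac12\{r(X)+r(X')+r(Z)\}$.

\emph{Step 1: weights with small load.} Suppose $\delta_r(K)=0$ for each component $K$. We show that some table $x$, supported on $S$, has line sums $r$ and $N(x)\le\kappa$, where $\kappa=R(r)/2$.

Form a network with an arc $v_{\rm in}\to v_{\rm out}$ of capacity $\kappa m(v)$ for each profile. Join a source to each $a_{\rm in}$ with capacity $r(a)$. Join each $b_{\rm out}$ to a sink with capacity $r(b)$. For $(a,b)\in S$, add arcs $a_{\rm out}\to b_{\rm in}$ and $b_{\rm out}\to a_{\rm in}$ of infinite capacity.

Let $T$ be a set of nodes that contains the source but not the sink and has finite outgoing capacity. Put
\[
X=\{v:v_{\rm out}\in T\},\qquad Z=\{v:v_{\rm in}\in T,\ v_{\rm out}\notin T\},
\]
and let $X'$ contain the other profiles. An edge between $X$ and $X'$ would give an infinite arc leaving $T$. So $(X,X',Z)$ is a cut. The capacity leaving $T$ is at least
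\[
r(X'\cap A)+r(X\cap B)+\kappa m(Z).
\]
If $Z\ne\emptyset$, this is at least $r(A)$ by \eqref{eq:R} and \eqref{eq:id}. If $Z=\emptyset$, then $X$ and $X'$ are unions of components, and \eqref{eq:id} shows that it equals $r(A)$. By the max-flow min-cut theorem, some flow fills all source and sink arcs.

Let $x(a,b)$ be the flow on $a_{\rm out}\to b_{\rm in}$ minus the flow on $b_{\rm out}\to a_{\rm in}$. Conservation of flow gives line sums $r$. Also $x^+(v)$ is at most the flow on $v_{\rm in}\to v_{\rm out}$, so $N(x)\le\kappa$.

\emph{Step 2: upper bounds.} Apply Step 1 with $r=m$. For any pairing $\gamma$, the table $x-\gamma$ has zero line sums. Since $\gamma\ge0$, we have $N(x-\gamma)\le N(x)\le R/2$. Lemma~\ref{lem:width}(ii) gives \eqref{eq:weights}. The number $\ip{x}{\tau}$ depends only on $\tau_S$, so the upper bounds in (a) and (c) follow.

For (b), let $\gamma^\circ$ equal $\gamma$ off $S$ and zero on $S$. Its line sums are $r_\gamma$. Each enrolled type adds equally to both sides of its component, so $\delta_{r_\gamma}(K)=\delta_m(K)=0$. Apply Step 1 with $r=r_\gamma$. Then
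\[
\ip{\gamma}{\tau}=\ip{\gamma-\gamma^\circ+x}{\tau}-\ip{x-\gamma^\circ}{\tau}.
\]
The first term depends only on $\tau_S$. By Lemma~\ref{lem:width}(ii), the second is at most $N(x)\omega\le R(r_\gamma)\omega/2$ in absolute value.

\emph{Step 3: lower bounds.} Take $\tau_S=0$, so that each identified set is symmetric about zero. For a cut with $Z\ne\emptyset$, put $\lambda=\omega/m(Z)$ and
\[
g(a,b)=\lambda\{1_X(a)+1_{X'}(b)-1\},\qquad
h(a,b)=\lambda\{1-1_{X'}(a)-1_X(b)\}.
\]
Then $h-g=e_a+e_b$ with $e=\lambda1_Z$, and $\sum_vm(v)e_v=\omega$. No edge joins $X$ to $X'$, so $g\le0\le h$ on $S$. Let $\tau$ equal zero on $S$ and $h$ elsewhere. Then $g\le\tau\le h$, and so $W(\tau)\le\omega$.

For a pairing $\gamma$,
\[
\ip{\gamma}{\tau}=\lambda\{r_\gamma(A)-r_\gamma(X'\cap A)-r_\gamma(X\cap B)\}.
\]
By \eqref{eq:id}, a cut attaining $R(r_\gamma)$ makes this equal to $R(r_\gamma)\omega/2$. This proves (b).

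Next use a cut attaining $R(m)$, so that $\Psi(h)=R\omega/2$. Since $(g,e)\in\mathcal P$, Theorem~\ref{thm:lp} gives $U^*(0)\ge\omega+\Psi(g)=R\omega/2$. This proves (a). Every pairing also has $\ip{\gamma}{\tau}\ge\Psi(g)=(R/2-1)\omega$, which proves (c).

\emph{Step 4: the case $R=2$.} The cut $(A,\emptyset,B)$ gives $R\ge2$. If $R=2$, Step 1 gives a table with line sums $m$ and $x^+(v)\le m(v)$. It has no negative entry, so it is a pairing on $S$. Conversely, a pairing on $S$ has load 1. Using it as $x$ in Step 2 bounds the width by $2\omega$, so $R\le2$ by (a). \qed

\paragraph{Corollary~\ref{cor:index}.} The graph is connected and hence balanced. Write $q=\min(q_w,q_h)$ and $q'=\max(q_w,q_h)$. The weights in \eqref{eq:index} have line sums $m$ and load
\[
\max\Big\{1,\frac{1-q_h}{q_w},\frac{1-q_w}{q_h}\Big\}=\frac{1-q'}{q}.
\]
The equality holds because $q+q'\le1$ implies $q\le1-q'$ and $q(1-q)\le q'(1-q')$.

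For a known pairing, let $p_w^1$ and $p_h^1$ be the profile distributions among patients. Let $x(a,b)$ equal $r_\gamma(a)p_h^1(b)$ on block 01, $p_w^1(a)r_\gamma(b)$ on block 10, and $-\pi_{00}p_w^1(a)p_h^1(b)$ on block 11. Its line sums are $r_\gamma$, and its load is at most $\max(1,\pi_{00}/q)=\pi_{00}/q$. As in Step 2 above, each width is at most $2\omega$ times the corresponding load.

The share of couples without a patient ranges over $[1-q-q',1-q']$. So the tables $\pm(\omega/q)(1-D_w)(1-D_h)$ have linkage width $\omega$. They vanish on $S$. Their target effects reach $\pm\omega(1-q')/q$ without linkage and equal $\pm\omega\pi_{00}/q$ under $\gamma$. These values meet the upper bounds, and Theorem~\ref{thm:cut} identifies $R$ and $R(r_\gamma)$. \qed

\medskip
The proof of Theorem~\ref{thm:or} uses a known inequality (Gilardoni, 2006; Cohen and Fausti, 2023). We include its short proof.

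\begin{lemma}\label{lem:tv}
Let $P$ and $P'$ be positive probability vectors at total variation distance $\theta$. Put $J=\sum_j(P_j-P'_j)\log(P_j/P'_j)$, and let $M\ge1$. If $J\le\theta\log M$, then $\theta\le Y(M)$. This condition holds whenever $\max_j(P_j/P'_j)\le M\min_j(P_j/P'_j)$.
\end{lemma}

\begin{proof}
Assume $\theta>0$. Let the set $\{j:P_j>P'_j\}$ have masses $z+\theta$ and $z$. The log-sum inequality gives
\[
J\ge\theta\int_z^{z+\theta}\frac{ds}{s(1-s)}\ge4\theta\artanh\theta.
\]
The last step holds because the integrand is convex and symmetric about $1/2$, so the centered interval is the minimizer. Now use $Y(M)=\tanh(\frac14\log M)$. For the final claim, the positive and negative parts of $P-P'$ each have mass $\theta$. So $J$ is at most $\theta$ times the range of $\log(P/P')$.
\end{proof}

\paragraph{Theorem~\ref{thm:or}.} By Lemma~\ref{lem:width}(ii), the best constant for given $\gamma$ and $\gamma'$ is $N(\gamma-\gamma')$. The assumptions treat wives and husbands alike. So it is enough to fix a wife profile $a$ and bound the total variation distance $\theta$ between $\gamma(a,\cdot)/p_w(a)$ and $\gamma'(a,\cdot)/p_w(a)$.

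\emph{Part (a).} For each husband profile $j$, put
\[
t_j=p_h(j),\qquad f_j=\frac{\gamma(a,j)}{p_w(a)t_j},\qquad
u_j=\frac1{t_j}\Big\{\tfrac12\gamma(a,j)+\sum_{a'>a}\gamma(a',j)\Big\}.
\]
Define $f'_j$ and $u'_j$ from $\gamma'$ in the same way. Then $f_j,f'_j>0$ and $u_j,u'_j\in(0,1)$. We also have $\theta=\frac12\sum_jt_j|f_j-f'_j|$ and the following properties.
\begin{enumerate}
\item[(P1)] $u_j/f_j$ is nondecreasing in $j$, and $(1-u_j)/f_j$ is nonincreasing. Hence $u_j$ is nondecreasing. The same holds with primes.
\item[(P2)] The odds $u_j/(1-u_j)$ vary over $j$ by at most a factor $\Lambda$. The same holds with primes.
\item[(P3)] $\sum_jt_jf_j=\sum_jt_jf'_j=1$ and $\sum_jt_j(u_j-u'_j)=0$.
\end{enumerate}
Property (P1) holds because the odds ratios are at least 1. For (P2), take $i<j$ and expand $u_j(1-u_i)$. Each term contains $\gamma(a_2,j)\gamma(a_1,i)$ with $a_1\le a\le a_2$, and this is at most $\Lambda\gamma(a_2,i)\gamma(a_1,j)$. So $u_j(1-u_i)\le\Lambda u_i(1-u_j)$. Property (P3) holds because the margins agree. We prove $\theta\le Y(\Lambda)$ for every such system of numbers with positive weights $t_j$. We call the indices $j$ columns.

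\emph{Reduction to three columns.} Hold $f,f',u,u'$ fixed and vary $t\ge0$. The three equations in (P3) define a nonempty bounded polytope, and $\theta$ is linear in $t$. So $\theta$ is largest at a vertex, which has at most three positive weights. Deleting the other columns keeps (P1)--(P3).

\emph{Neighboring columns.} Put $s_j=f_j/f'_j$. We claim that $1/\Lambda\le s_{i+1}/s_i\le\Lambda$ in any system. By (P1),
\begin{equation}\label{eq:adj}
\frac{s_{i+1}}{s_i}\le\frac{u_{i+1}}{u_i}\cdot\frac{1-u'_i}{1-u'_{i+1}}.
\end{equation}
By (P3), some column $j$ has $u_j\ge u'_j$. If $j\le i$, monotonicity and (P2) give
\[
\frac{u_{i+1}}{u_i}\le\frac{u_{i+1}}{u_j}\le\frac{\Lambda}{1+(\Lambda-1)u_j},\qquad
\frac{1-u'_i}{1-u'_{i+1}}\le\frac{1-u'_j}{1-u'_{i+1}}\le1+(\Lambda-1)u'_j.
\]
If $j\ge i+1$, they give
\[
\frac{u_{i+1}}{u_i}\le\frac{u_j}{u_i}\le\Lambda-(\Lambda-1)u_j,\qquad
\frac{1-u'_i}{1-u'_{i+1}}\le\frac{1-u'_i}{1-u'_j}\le\frac{\Lambda}{\Lambda-(\Lambda-1)u'_j}.
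\]
In both cases, $u_j\ge u'_j$ makes the product in \eqref{eq:adj} at most $\Lambda$. Exchanging primed and unprimed numbers proves the other half of the claim.

\emph{Conclusion.} Suppose there are three columns and $s$ is monotone. Then some two neighboring columns both have $s\ge1$, or both have $s\le1$. Merge them by adding their weights and taking the weighted averages of $f,f',u,u'$. This keeps $\theta$ and (P3). It also keeps (P1) and (P2), because each merged ratio lies between the two original ratios.

We are left with at most two columns, or with three columns on which $s$ is not monotone. With one column, $\theta=0$. Otherwise the largest and smallest values of $s$ occur in neighboring columns, so $\max s\le\Lambda\min s$. Lemma~\ref{lem:tv}, applied to the vectors $(t_jf_j)$ and $(t_jf'_j)$, gives $\theta\le Y(\Lambda)$.

\emph{Part (b).} Put $F(a,b)=\gamma(a,b)/\{p_w(a)p_h(b)\}$. Every column of $F$ has mean 1 under $p_w$. So for any $b,b'$, some $a'$ has $F(a',b)\le F(a',b')$. The odds ratio bound then gives $F(a,b)\le\Lambda F(a,b')$. The same is true for $\gamma'$. Hence $\gamma(a,b)/\gamma'(a,b)$ varies over $b$ by at most a factor $\Lambda^2$, and Lemma~\ref{lem:tv} applies.

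\emph{Sharpness in (a) and (b).} Take binary profiles with shares $q_w$ and $q_h$, and let $q_w\to0$. Under odds ratio $\psi$,
\[
P(D_h=1\mid D_w=1)\to\frac{\psi q_h}{1-q_h+\psi q_h}.
\]
For (a), take $q_h=1/(1+\sqrt\Lambda)$ and $\psi\in\{1,\Lambda\}$. The two limits differ by $Y(\Lambda)$. For (b), take $q_h=1/2$ and $\psi\in\{1/\Lambda,\Lambda\}$. They differ by $Y(\Lambda^2)$.

\emph{Part (c).} Put $\nu=\gamma-\gamma'$ and $\phi=\log(\gamma/\gamma')$. Every $2\times2$ contrast of $\phi$ is at most $2\log\Lambda$ in absolute value. Direct a cell from its wife to its husband if $\nu>0$, and the other way if $\nu<0$. Then $|\nu|$ is a circulation, so it is a nonnegative combination of simple directed cycles.

Such a cycle has positive cells $(a_i,b_i)$ and negative cells $(a_i,b_{i+1})$ for $i=1,\dots,n$, with $b_{n+1}=b_1$ and $n\le d$. Since $\phi$ has the sign of $\nu$, the sum of $|\phi|$ over the cycle is
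\begin{align*}
\sum_{i=1}^n\{\phi(a_i,b_i)-\phi(a_i,b_{i+1})\}
&=\sum_{i=2}^n\{\phi(a_i,b_i)-\phi(a_i,b_{i+1})-\phi(a_1,b_i)+\phi(a_1,b_{i+1})\}\\
&\le2(d-1)\log\Lambda.
\end{align*}
If the cycle visits row $a$, its two cells in that row obey the same bound. The weights of these cycles add up to $\nu^+(a)=p_w(a)\theta$. Therefore
\[
\frac1{p_w(a)}\sum_b\nu(a,b)\phi(a,b)\le2(d-1)\,\theta\log\Lambda.
\]
The left side is $J$, so Lemma~\ref{lem:tv} gives $\theta\le Y(\Lambda^{2(d-1)})$.

\emph{Sharpness in (c).} Fix $0<\theta<Y(\Lambda^{2(d-1)})$. Number both sets of profiles $1,\dots,d$. Let $C$ equal $+1$ on the diagonal, $-1$ on the cells $(i,i+1)$ for $i<d$ and on $(d,1)$, and zero elsewhere. Its support is one cycle through all profiles. Let $\beta$ equal $\varepsilon$ on the two cycle cells in row 1, equal 1 on the other cycle cells, and vanish elsewhere.

For small $\varepsilon>0$, the tables $\gamma=\beta+\varepsilon\theta C$ and $\gamma'=\beta-\varepsilon\theta C$ are positive on the cycle and have equal line sums. Their partner distributions in row 1 are at distance $\theta$. On the cycle, $\phi=\log(\gamma/\gamma')$ has alternating sum
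\[
\Sigma=4\artanh\theta+O(\varepsilon)<2(d-1)\log\Lambda.
\]
The table $1\{a\ge b\}$ has alternating sum $d-1$ on this cycle, and its $2\times2$ contrasts lie in $\{-1,0,1\}$. A table on a cycle with zero alternating sum extends to an additive table. So $\phi$ extends to all cells as an additive table plus $\{\Sigma/(d-1)\}\,1\{a\ge b\}$. All contrasts of this extension are below $2\log\Lambda$ in absolute value.

It remains to make the tables positive. Give each cell off the cycle mass $\zeta e^{\phi}$ in $\gamma$ and mass $\zeta$ in $\gamma'$. The line sums now differ by $O(\zeta)$. The cycle connects all profiles, so a change of size $O(\zeta)$ in the cycle entries of $\gamma$ makes them equal again. For small $\zeta>0$, the contrasts of $\log(\gamma/\gamma')$ stay below $2\log\Lambda$. Divide both tables by their common total, and take a reference table proportional to $\sqrt{\gamma\gamma'}$. Both pairings satisfy the condition in (c), and their distance in row 1 tends to $\theta$ as $\zeta\to0$. \qed

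\end{document}
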